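# Feature Selection from Small Subspaces: A Quadratic Law Under Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection when only $q$ of the $p$ features of each example can be examined. Sutera et al. showed, with infinite samples, that reusing earlier findings can make random subspaces much faster on a class of distributions that includes all Gaussians. We give a finite-sample theory that assumes nothing about the size of the correlations or of the regression coefficients. Random subspaces may then need about $(p/q)^k$ examples to find $k$ Gaussian features, and keeping the features found relevant does not help. Our main result is that a different sequential rule needs only $(p/q)^2\,\mathrm{poly}(k,\log p)$ examples. From them it estimates the covariance of *every* set of $k$ features together with the output, to small relative error in every direction. This yields best-subset regression and, for Gaussians, the Markov boundary and all detectably relevant variables of degree below $k$. The exponent $2$ is optimal. With $t$ parallel rounds the optimal exponent is $k/t+O(1)$. For polynomial interactions of order $\ell$ among Gaussian features it is $\max\{2,\ell\}$.

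## 1 Motivation

When the features of a problem cannot be examined all at once, a common remedy is to work on random subsets of them [2]. Its weakness is that a group of $k$ features appears in a subset of size $q$ with probability only about $(q/p)^k$. Sutera et al. [1] proposed the sequential random subspace (SRS) method, which keeps the features already found relevant. In their chaining scenario, where each feature becomes relevant given the previous ones, the number of subspaces drops from about $(p/q)^k$ to about $kp/q$. They also proved that conditionings form chains in every PC distribution (strictly positive, with the composition property), a class that contains all nonsingular Gaussians.

That analysis treats any nonzero dependence as visible. With finite samples, strongly correlated features can explain half the variance of the output while no proper subset of them has a measurable effect. Does the exponential advantage of sequential sampling survive?

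We show that it does, for every Gaussian distribution and more generally under a fourth-moment condition. The sampling must however be driven by what is still unknown about the features, and not by their relevance. Section 3 describes the algorithm. Section 4 proves three things:

1. About $(p/q)^2$ examples determine all $\binom pk$ marginal covariances to small relative error, whatever the condition number.
2. This is optimal, whereas non-adaptive and relevance-driven sampling can need about $(p/q)^k$ examples.
3. With $t$ parallel rounds the exponent is $k/t+O(1)$. This answers, in our setting, the question on parallelization raised in [1].

Section 5 derives the consequences for feature selection, including nonlinear outputs. All results count observations. The computation enumerates sets of $k$ features and is not polynomial in $k$.

## 2 Feature selection from subspaces

### 2.1 Setting and feature relevance

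Let $X_1,\dots,X_p$ be the features and $Y$ the output, and put $Z=(Z_0,\dots,Z_p)=(Y,X_1,\dots,X_p)$. Throughout, $2\le k\le q<p$ and $\varepsilon,\delta\in(0,1/2]$.

**Definition 1.** A **query** names a set $Q$ of at most $q$ features and receives $(Y,X_Q)$ from one fresh independent example. A procedure uses $t$ **rounds** if its queries form $t$ batches, each chosen from the answers to the earlier batches.

Let $\mathcal B$ be the family of sets of $k$ features. For $B\in\mathcal B$, let $E_B\subset\mathbb R^{p+1}$ be the space of vectors supported on $B\cup\{0\}$. Write
$$\Sigma(v)=\mathbb E\,(v\cdot Z)^2 .$$

**Assumption.** For every $B\in\mathcal B$ and every nonzero $v\in E_B$,
$$0<\Sigma(v)<\infty\qquad\text{and}\qquad \mathbb E\,(v\cdot Z)^4\le L\,\Sigma(v)^2. \tag{1}$$

Every centered nonsingular Gaussian satisfies (1) with $L=3$. So does, with $L\geq3$, every invertible linear image of independent centered variables of kurtosis at most $L$. The assumption does not bound the condition number.

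**Definition 2.** An **$\varepsilon$-estimate** of $B$ is a quadratic form $\hat\Sigma_B$ on $E_B$ such that
$$(1-\varepsilon)\Sigma(v)\le\hat\Sigma_B(v)\le(1+\varepsilon)\Sigma(v)\qquad\text{for all }v\in E_B.$$

Relative error is essential here. Entrywise estimates of the covariance are easy to obtain, but they are useless in directions where the features almost cancel, and the output may depend on exactly those directions.

A feature $X_j$ is **relevant** if it depends on $Y$ given some set of other features, and **strongly relevant** if it does so given all of them [3]. Its **degree** is the size of the smallest such set [1]. For nonsingular Gaussians the strongly relevant features form the unique **Markov boundary** of $Y$ [4].

### 2.2 Earlier methods

Learning from a few features per example goes back to Ben-David and Dichterman [5]. For linear regression, polynomial bounds are known when features and coefficients have bounded norm [6, 7]. The closest result to ours is that of Foster, Kale and Karloff [8]. They compete with the best $k$-sparse predictor of bounded norm, also by enumerating supports. Efficient methods are known under restricted isometry or eigenvalue conditions [9–11]. These guarantees deteriorate as features become collinear and coefficients grow.

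With complete examples, the sample complexity of Gaussian neighborhood selection does not depend on the condition number [12]. Running such a method on random subspaces costs $(p/q)^{O(k)}$ queries. Recent searches for high-order Markov boundaries also examine subsets exhaustively [14]. We know of no earlier bound on the number of queries that is polynomial in both $p$ and $k$ without a norm or conditioning assumption. For independent features, a gap between adaptive and non-adaptive statistical queries is established in [15].

We borrow several ideas:

- Sampling unresolved items and inferring most of the others is the scheme of Kane, Lovett and Moran [17], itself related to Clarkson's algorithm [16].
- Lemma 2 adapts the leverage-score argument of Cohen et al. [18].
- The unbiased readings in (2) are those of [6, 7], applied to learned combinations of features.
- Sparse combinations were used to handle near-dependencies in [13], where the covariance is known.

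## 3 Sequential random subspace with certification

Algorithm 1 maintains the family $\mathcal U$ of sets that have no certified estimate yet. In each round it measures a random pool of these sets. It then tries to express the other sets through the pool without cancellation.

> **Algorithm 1.**
>
> **Inputs:** $k$, $q\ge2k$, $L$, $\varepsilon$, $\delta$. Put $m=4(p+1)$, $s=\lfloor q/(2k)\rfloor$ and $T=\lceil\log_2(2p^k/\delta)\rceil$.
>
> **Output:** a form $\hat\Sigma_B$ for each accepted set $B$.
>
> Set $\mathcal U=\mathcal B$. Repeat $T$ times, or until $\mathcal U$ is empty:
>
> **(a)** Draw a pool $B_1,\dots,B_m$ independently and uniformly from $\mathcal U$.
>
> **(b)** Split the pool into $\lceil m/s\rceil$ groups of at most $s$ sets, and query the union of each group repeatedly. Using Lemma 1, compute positive definite forms $S_i$ on $E_{B_i}$ such that $\Sigma\le S_i\le2\Sigma$ with high probability.
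>
> **(c)** For $v\in E_{B_1}+\dots+E_{B_m}$, let $v=v_1+\dots+v_m$ be the decomposition with $v_i\in E_{B_i}$ that minimizes $\sum_iS_i(v_i)$. Call the minimum $N(v)$.
>
> **(d)** Repeatedly draw independent uniform indices $i_1,\dots,i_{2s}$ in $\{1,\dots,m\}$, and query $B_{i_1}\cup\dots\cup B_{i_{2s}}$. Each answer gives two readings
> $$R(v)=\frac ms\sum_{a=1}^{s}v_{i_a}\cdot Z,\qquad R'(v)=\frac ms\sum_{a=s+1}^{2s}v_{i_a}\cdot Z. \tag{2}$$
>
> **(e)** Consider each $B\in\mathcal U$ with $E_B\subseteq\sum_iE_{B_i}$. Using Lemma 1, estimate the mean of $RR'+N$ on $E_B$ to relative error $\varepsilon/24$, and subtract $N$ to get $\hat\Sigma_B$. If $\hat\Sigma_B\ge N/4$ on $E_B$, accept $B$ and remove it from $\mathcal U$.

Step (c) is a least-norm problem, so each $v_i$ is linear in $v$ and $N$ is a positive definite quadratic form. The queries of step (d) serve all sets $B$ at once. The subspaces queried in (b) and (d) depend only on the pool, so one iteration is one round.

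The next example shows why relevance is the wrong guide.

**Example 1.** Let $J=(j_1,\dots,j_k)$ be distinct indices, and let $U_1,\dots,U_k,\xi$ be independent standard Gaussians. For a small $\eta>0$, put
$$X_{j_1}=U_1,\qquad X_{j_b}=U_{b-1}+\eta U_b\quad(2\le b\le k),\qquad Y=U_k+\xi .$$
The other features are independent standard Gaussians.

The nonzero covariances form the path $Y,X_{j_k},\dots,X_{j_1}$. This is the chaining scenario of [1], the best case for SRS with infinite samples. The $k$ features together determine $U_k$, and so explain half the variance of $Y$. If any one of them is missing, the dependence on $Y$ vanishes as $\eta\to0$. The chain can nevertheless be followed from its far end without using $Y$, since $X_{j_1}$ and $X_{j_2}$ are nearly equal and their rescaled difference is nearly $X_{j_3}$.

In general, near-dependencies can overlap and occur at any number of scales. Algorithm 1 does not need to know this structure.

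## 4 Theoretical analysis

We first show that accepted estimates are correct, and then that all sets are soon accepted. Put
$$\Lambda=k\log p+\log(1/\delta).$$

### 4.1 Soundness

The estimator in steps (b) and (e) is a median of means [21]. It needs no knowledge of the scale of its target.

**Lemma 1.** *Let $W$ be a random quadratic form on a space of dimension $h$, with positive definite mean $A$. Suppose that $\operatorname{Var}W(v)\le\sigma^2A(v)^2$ for all $v$, where $\sigma\ge1$. From $O(\sigma^2\varepsilon^{-2}(h+\log(1/\delta)))$ independent copies of $W$, one can compute a form $\hat A$ such that $(1-\varepsilon)A\le\hat A\le(1+\varepsilon)A$ with probability at least $1-\delta$.* (Proof in Appendix A)

**Definition 3.** A pool **covers** $B$ if every $v\in E_B$ can be written as $\sum_iu_i$ with $u_i\in E_{B_i}$ and $\sum_i\Sigma(u_i)\le\Sigma(v)$.

The algorithm cannot check this condition, because it does not know $\Sigma$. The test in step (e) replaces it.

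**Proposition 1.** *With $O(L(pk/q)^2\Lambda/\varepsilon^2)$ queries per round, the following holds in all rounds with probability at least $1-\delta/2$.*

1. *If $B$ is accepted, then $\hat\Sigma_B$ is an $\varepsilon$-estimate, and $\sum_i\Sigma(v_i)\le5\Sigma(v)$ for all $v\in E_B$.*
2. *If $B\in\mathcal U$ is covered by the pool, then $B$ is accepted.*

(Proof in Appendix B)

### 4.2 Convergence

**Upper bound.** A random pool covers most of the family from which it is drawn. We state this for arbitrary norms, which need not be compatible with one another. This is why the condition number plays no role.

**Lemma 2.** *Let each $B$ in a finite family index a subspace $F_B\subseteq\mathbb R^D$ with a Euclidean norm $|\cdot|_B$. Draw $B_0,\dots,B_m$ independently from one distribution. With probability at least $1-2D/(m+1)$, every $v\in F_{B_0}$ can be written as $\sum_{i=1}^mu_i$ with $u_i\in F_{B_i}$ and $\sum_{i=1}^m|u_i|_{B_i}^2\le|v|_{B_0}^2$.* (Proof in Appendix C)

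**Theorem 1.** *Assume (1) and $q\ge2k$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-estimate of every set of $k$ features. It uses $O(\Lambda)$ rounds and*
$$O\!\left(\Big(\frac pq\Big)^{2}\,\frac{L\,k^2\Lambda^2}{\varepsilon^2}\right)$$
*queries.* (Proof in Appendix D)

For fixed $q$ and $k\ge3$ and large $p$, almost none of the estimated sets is ever contained in a query.

**Parallel rounds and minimal subspaces.** Applying Lemma 2 to matrices instead of vectors removes the condition $q\ge2k$. It also lets us trade queries for rounds.

**Theorem 2.** *Assume (1), $q\ge k$ and $1\le t\le k\log_2p$. There is a $t$-round procedure that returns an $\varepsilon$-estimate of every set of $k$ features with probability at least $9/10$, using*
$$O\!\left(p^{\,2+(k-2)/t}\;\frac{L\,t\,k^5\log p}{\varepsilon^2}\right)$$
*queries.* (Proof in Appendix E)

With $t=\lfloor k\log_2p\rfloor$, the bound is $O(Lk^6p^2\log^2p/\varepsilon^2)$. It holds even when $q=k$.

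**Lower bounds.** Call a procedure **relevance-driven at level $\alpha$** if it has two properties:

- It draws its subspaces independently of the data until it first declares a feature relevant.
- Whenever $Y$ is independent of $X$, it makes such a declaration with probability at most $\alpha$.

SRS is of this kind when its significance test controls the family-wise error.

**Theorem 3.** *Let $p\ge10k$. For each $n$ there is $\eta>0$ such that the following holds in Example 1, with $J$ uniformly random, for every procedure making at most $n$ queries.*

1. *If it returns the Markov boundary with probability at least $2/3$, then $n\ge\frac12\big(\frac{p-k}{q}\big)^2$.*
2. *If it does so in $t$ rounds, then $n\ge\frac12\big(\frac{p-k}{q}\big)^{\lceil k/t\rceil}$.*
3. *If it is relevance-driven at level $\alpha$, then it declares some feature relevant with probability at most $\alpha+\frac1{50}+n(q/p)^k$.*

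*Moreover, for $\varepsilon\le1/10$, a procedure that returns all $\varepsilon$-estimates with probability at least $2/3$ for every centered nonsingular Gaussian needs at least $(p/q)^2/(45\varepsilon^2)$ queries.* (Proof in Appendix F)

**Discussion.** For Gaussians and constant $\delta$, Theorem 1 is optimal in $p/q$ and $\varepsilon$ up to a factor $O(k^4\log^2p)$. Table 1 lists the resulting exponents. Sequential sampling gives an exponential gain in $k$, and it cannot be fully parallelized: keeping the exponent bounded takes a number of rounds proportional to $k$.

*Table 1. Exponent of $p$ in the worst-case number of queries for Gaussian feature selection, with $k$, $q$ and the strength of relevance fixed.*

| Choice of subspaces | Lower bound | Upper bound |
|---|---|---|
| Non-adaptive | $k$ | $k$ |
| Relevance-driven | $k$ | $k$ |
| $t$ rounds | $\max\{2,\lceil k/t\rceil\}$ | $2+(k-2)/t$ |
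| Unrestricted | $2$ | $2$ |

## 5 Consequences for feature selection

**Linear dependence.** One set of estimates solves several problems with no further queries.

**Corollary 1.** *Suppose that $\varepsilon$-estimates of all sets in $\mathcal B$ are given.*

1. *One can compute a $k$-sparse vector $\hat w$ such that*
$$\mathbb E(Y-\hat w\cdot X)^2\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_{\|w\|_0\le k}\mathbb E(Y-w\cdot X)^2 .$$

*Suppose in addition that $Z$ is a centered nonsingular Gaussian, and put $\gamma=5\varepsilon$.*

2. *One can compute every $I(Y;X_j\mid X_B)$ with $|B|<k$ to within $2\varepsilon$. Hence one can return a set that contains no irrelevant feature, and contains every feature with $\max_{|B|<k}I(Y;X_j\mid X_B)\ge\gamma$.*
3. *If the Markov boundary has at most $k$ features, each with $I(Y;X_j\mid X_{-j})\ge\gamma$, one can return it exactly.*

(Proof in Appendix G)

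**Interactions.** The pools give unbiased readings of every $k$-sparse linear combination. Products of independent readings then give access to nonlinear outputs.

**Theorem 4.** *Fix $\ell\ge1$ and put $\ell'=\max\{2,\ell\}$. Let $X$ be any centered nonsingular Gaussian, let $Y$ be any output with $\mathbb EY^4\le1$, and let $q\ge\ell'k$. Consider the polynomials of degree at most $\ell$ in at most $k$ features. Using*
$$O_\ell\!\left(\Big(\frac pq\Big)^{\ell'}\,\frac{k^{2\ell+\ell'}\Lambda^2}{\varepsilon^2}\right)$$
*queries, one can find, with probability at least $1-\delta$, such a polynomial whose mean squared error is within $\varepsilon$ of the best.*

*Conversely, if $\ell\le k\le p/10$, $\delta\le1/3$ and $\varepsilon$ is below a constant depending only on $\ell$, then $\frac12\big(\frac{p-k}q\big)^{\ell'}$ queries are necessary.* (Proof in Appendix H)

The exponent is thus set by the order of the interactions. It does not depend on the number of features involved, and collinearity can raise it only from $1$ to $2$.

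## 6 Conclusions and future work

The exponential benefit of sequential subspaces, identified in [1] with infinite samples, holds with finite samples for all Gaussian distributions. It requires sampling the sets whose covariance is still uncertain, including sets that show no link to the output. The optimal cost is then quadratic in $p/q$.

Three limitations remain. First, we restrict the number of features seen per example, but neither the computation nor the storage of past answers. Second, we do not claim that the powers of $k$ are optimal, and the bounds on the $t$-round exponent differ by an additive term smaller than $2$. Third, we do not know whether a robust form of Corollary 1 holds without the moment condition.

# Supplementary material

We use three standard facts.

- **(F1)** A real random variable of variance at most $\sigma^2$ has its mean estimated within $\varepsilon$, with probability at least $1-\delta$, by a median of means of $O((1+\sigma^2/\varepsilon^2)\log(1/\delta))$ copies [21].
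- **(F2)** For a class of sets of VC dimension $d$, a sample of size $O(d+\log(1/\delta))$ gives all empirical frequencies within $1/8$ of their probabilities, with probability at least $1-\delta$ [20].
- **(F3)** If membership in a set is decided by the sign of a polynomial of degree at most $2$ in $d$ real parameters, then the class has VC dimension $O(d)$. This follows from Warren's bound on sign patterns [20].

## A Proof of Lemma 1

The argument combines medians of means with a VC bound, as in [22]. Average the copies in groups of $\lceil128\sigma^2/\varepsilon^2\rceil$. By Chebyshev's inequality, a group average $\bar W$ satisfies
$$\Pr\big(|\bar W(v)-A(v)|>\tfrac\varepsilon4A(v)\big)\le\tfrac18\qquad\text{for each }v.$$

By (F3), the sets $\{W:W(v)>a\}$ and $\{W:W(v)<a\}$, indexed by $(v,a)$, form a class of VC dimension $O(h)$. Take $O(h+\log(1/\delta))$ groups. By (F2), the following holds for all $v$ simultaneously with probability at least $1-\delta$. At most a quarter of the averages exceed $(1+\varepsilon/4)A(v)$, and at most a quarter are below $(1-\varepsilon/4)A(v)$. Their median $\mu(v)$ then satisfies
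$$(1-\varepsilon/4)A(v)\le\mu(v)\le(1+\varepsilon/4)A(v)\qquad\text{for all }v.$$

Return any positive definite form $\hat A$ that satisfies these inequalities in place of $A$, or an arbitrary positive definite form if there is none. On the above event $A$ itself is a candidate, and every candidate satisfies
$$1-\varepsilon\le\frac{1-\varepsilon/4}{1+\varepsilon/4}\le\frac{\hat A(v)}{A(v)}\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\le1+\varepsilon\qquad(v\neq0).\qquad\square$$

## B Proof of Proposition 1

Lemma 1 is called at most $T(m+p^k)$ times, always in dimension $k+1$. Allow each call a failure probability $\delta/(2T(m+p^k))$. The logarithm of its inverse is $O(\Lambda)$. Note also that $1\le m/s\le32pk/q$.

**Step (b).** Apply Lemma 1 on $E_{B_i}$ to $W(v)=(v\cdot Z)^2$, with $\sigma^2=L$ and accuracy $1/3$. Multiplying the result by $3/2$ gives $\Sigma\le S_i\le2\Sigma$. This takes $O(L\Lambda\, m/s)$ queries.

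**Steps (d) and (e).** Condition on the past, the pool and the forms $S_i$. Fix $v\in E_B$, and put $z=v\cdot Z$ and $z_i=v_i\cdot Z$, so that $z=\sum_iz_i$. Given the complete example $Z$, the readings $R(v)$ and $R'(v)$ are independent and identically distributed, with
$$\mathbb E[R(v)\mid Z]=z,\qquad \mathbb E[R(v)^2\mid Z]\le z^2+\frac ms\sum_iz_i^2. \tag{3}$$
Hence $\mathbb E\,R(v)R'(v)=\Sigma(v)$. By (3), Minkowski's inequality and (1),
$$\Big(\mathbb E\,R(v)^2R'(v)^2\Big)^{1/2}\le\Big\|z^2+\frac ms\sum_iz_i^2\Big\|_{L^2}\le\sqrt L\Big(\Sigma(v)+\frac ms\sum_i\Sigma(v_i)\Big).$$

Since $\sum_i\Sigma(v_i)\le N(v)$, the right side is at most $\sqrt L\,(m/s)(\Sigma(v)+N(v))$. So Lemma 1 applies to $RR'+N$, with mean $\Sigma+N$ and $\sigma^2=L(m/s)^2$. Put $\varepsilon'=\varepsilon/24$. With $O(L(m/s)^2\Lambda/\varepsilon^2)$ queries, shared by all $B$, we obtain
$$|\hat\Sigma_B-\Sigma|\le\varepsilon'(\Sigma+N)\qquad\text{on }E_B. \tag{4}$$
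Assume from now on that all calls succeed.

**Part 1.** If $B$ is accepted, then (4) gives $N/4\le\Sigma+\varepsilon'(\Sigma+N)$. Therefore
$$N\le\frac{1+\varepsilon'}{1/4-\varepsilon'}\,\Sigma\le5\Sigma .$$
This bounds $\sum_i\Sigma(v_i)$. Substituting in (4) gives $|\hat\Sigma_B-\Sigma|\le6\varepsilon'\Sigma\le\varepsilon\Sigma$.

**Part 2.** If $B$ is covered, the decomposition in Definition 3 gives $N(v)\le\sum_iS_i(u_i)\le2\Sigma(v)$. By (4),
$$\hat\Sigma_B\ge(1-3\varepsilon')\Sigma\ge\Sigma/2\ge N/4,$$
so $B$ is accepted. $\square$

## C Proof of Lemma 2

Let the columns of $A_i$ be a basis of $F_{B_i}$ that is orthonormal for $|\cdot|_{B_i}$. Put
$$G_i=A_iA_i^\top,\qquad G=\sum_{i=0}^mG_i,\qquad\tau_i=\operatorname{tr}(G^+G_i)\ge0,$$
where $G^+$ is the pseudoinverse. Then $\sum_i\tau_i=\operatorname{rank}G\le D$. By exchangeability, $\mathbb E\tau_0\le D/(m+1)$. By Markov's inequality, $\tau_0\le1/2$ with probability at least $1-2D/(m+1)$.

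Suppose that $\tau_0\le1/2$. The range of $G_0$ lies in that of $G$, and the positive semidefinite matrix $(G^+)^{1/2}G_0(G^+)^{1/2}$ has trace $\tau_0$. Thus $G_0\preceq G/2$. Writing $A=[A_1\ \cdots\ A_m]$, this says
$$A_0A_0^\top\preceq G-G_0=AA^\top .$$
It follows that $K=A^+A_0$ satisfies $AK=A_0$, and that $KK^\top\preceq A^+AA^\top(A^+)^\top\preceq I$.

Given $v=A_0x$, split $Kx$ into blocks $x_1,\dots,x_m$ and put $u_i=A_ix_i$. Then $v=\sum_iu_i$, and
$$\sum_i|u_i|_{B_i}^2=|Kx|^2\le|x|^2=|v|_{B_0}^2.\qquad\square$$

## D Proof of Theorem 1

Let $\mathcal U_r$ be the family left after round $r$. Let $H_r$ be the event that all calls to Lemma 1 in the first $r$ rounds succeed.

Condition on the first $r-1$ rounds. Apply Lemma 2 with $F_B=E_B$, $|v|_B^2=\Sigma(v)$, $D=p+1$ and the uniform distribution on $\mathcal U_{r-1}$. The expected fraction of $\mathcal U_{r-1}$ not covered by the new pool is at most $2(p+1)/(m+1)\le1/2$. On $H_r$, every covered set is removed. Therefore
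$$\mathbb E\big[|\mathcal U_r|\mathbf 1_{H_r}\big]\le\tfrac12\,\mathbb E\big[|\mathcal U_{r-1}|\mathbf 1_{H_{r-1}}\big].$$

It follows that $\Pr(H_T,\ \mathcal U_T\ne\emptyset)\le2^{-T}p^k\le\delta/2$. Since $\Pr(H_T)\ge1-\delta/2$, all sets are accepted with correct estimates with probability at least $1-\delta$. Multiplying the cost of a round by $T=O(\Lambda)$ gives the query bound. $\square$

## E Proof of Theorem 2

Put $h=k+1$, $D=(p+1)^2$, $\rho=p^{(k-2)/t}$ and $m=\lceil2D\rho\rceil$. The procedure makes $p^{O(k)}$ estimates. We give each a failure probability $p^{-O(k)}$, so that all succeed with probability at least $19/20$.

Let $F_B$ be the space of $(p+1)\times(p+1)$ matrices supported on $(B\cup\{0\})^2$. Let $\Sigma_B$ be the matrix of $\Sigma$ on $E_B$. For $M\in F_B$, put
$$|M|_B=\|\Sigma_B^{1/2}M\Sigma_B^{1/2}\|_{\mathrm F},\qquad\lambda(M)=\mathbb E\,Z^\top MZ .$$
For $v\in E_B$, we have $|vv^\top|_B=\lambda(vv^\top)=\Sigma(v)$. The Cauchy–Schwarz inequality and (1) give
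$$\mathbb E(Z^\top MZ)^2\le|M|_B^2\;\mathbb E\big|\Sigma_B^{-1/2}Z_{B\cup\{0\}}\big|^4\le Lh^2|M|_B^2. \tag{5}$$

**The first $t-1$ rounds.** Start with $\mathcal U=\mathcal B$. In each round, draw $m$ sets independently and uniformly from $\mathcal U$. Query each of them $O(Lk\log p)$ times to obtain $\Sigma_{B_i}\preceq S_i\preceq2\Sigma_{B_i}$. The known norm $|M|_i=\|S_i^{1/2}MS_i^{1/2}\|_{\mathrm F}$ then lies between $|M|_{B_i}$ and $2|M|_{B_i}$.

For $M\in\sum_iF_{B_i}$, let $M=\sum_iM_i$ be the decomposition that minimizes $\sum_i|M_i|_i^2$, and call the minimum $\nu(M)^2$. Thus $\nu$ is a known Euclidean norm. A query of $B_I$, with $I$ uniform, gives the variable $mZ^\top M_IZ$. Its mean is $\lambda(M)$, and by (5) its second moment is at most $mLh^2\nu(M)^2$.

For each $B\in\mathcal U$ with $F_B\subseteq\sum_iF_{B_i}$, choose a $\nu$-orthonormal basis of $F_B$. Estimate $\lambda$ on its $h^2$ elements to within $\varepsilon/(8h)$. By (F1), this takes $O(mLh^4k\log p/\varepsilon^2)$ queries, shared by all $B$. Extending linearly gives
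$$|\hat\lambda(M)-\lambda(M)|\le\tfrac\varepsilon8\,\nu(M)\qquad(M\in F_B).$$
Put $\hat\Sigma_B(v)=\hat\lambda(vv^\top)$. Accept $B$, and remove it from $\mathcal U$, if $\nu(vv^\top)\le4\hat\Sigma_B(v)$ for all $v\in E_B$.

If $B$ is accepted, then $|\hat\Sigma_B-\Sigma|\le(\varepsilon/2)\hat\Sigma_B$. Hence $\hat\Sigma_B\le2\Sigma$, and $\hat\Sigma_B$ is an $\varepsilon$-estimate.

If $F_B$ has the decomposition property of Lemma 2, then $\nu(vv^\top)\le2\Sigma(v)$. Hence $\hat\Sigma_B\ge\frac34\Sigma$, and $B$ is accepted. The expected fraction of $\mathcal U$ without that property is at most $1/\rho$.

**The last round.** As in Appendix D, the expected number of remaining sets, counted on the event that all estimates succeed, is at most $p^k\rho^{-(t-1)}=p^2\rho$. Give up if more than $20p^2\rho$ sets remain. By Markov's inequality, this adds at most $1/20$ to the failure probability. Otherwise, estimate each remaining set directly by Lemma 1, with $O(Lk\log p/\varepsilon^2)$ queries.

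Every query contains only $k$ features. Summing over the rounds gives the stated bound. $\square$

## F Proof of Theorem 3

**What a query reveals.** For a query $Q$, let $a(Q)$ be the largest $a\ge0$ such that $j_1,\dots,j_a\in Q$. For $a\le\min\{a(Q),k-1\}$, define a law $P_Q^a$ as follows. The features $X_{j_1},\dots,X_{j_a}$ have their true joint law. Independently of them and of each other, the remaining features in $Q$ are $\mathcal N(0,1)$ and $Y$ is $\mathcal N(0,2)$. This law depends on $J$ only through $j_1,\dots,j_a$, and $P_Q^1=P_Q^0$.

Suppose that $a=a(Q)<k$. The first $a$ features of the chain are functions of $U_1,\dots,U_a$. Since $j_{a+1}\notin Q$, the other observed variables are independent of $U_1,\dots,U_a$. As $\eta\to0$, these other variables converge to distinct members of $U_{a+1},\dots,U_{k-1}$, the unrelated features, and $U_k+\xi$. Their limiting covariance is diagonal and nonsingular, so their law converges in total variation.

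There are finitely many pairs $(J,Q)$. We can therefore fix $\eta>0$ such that, for every set $Q$ with $a(Q)<k$,
$$d_{\mathrm{TV}}\big(\operatorname{Law}(Y,X_Q),\,P_Q^{a(Q)}\big)\le\frac1{100n},\qquad\operatorname{Var}(Y\mid X_Q)\ge\frac32. \tag{6}$$
Since $\operatorname{Var}(Y\mid X_J)=\operatorname{Var}(Y\mid X)=1$, the Markov boundary is $\{j_1,\dots,j_k\}$. Each of its features has $I(Y;X_j\mid X_{-j})\ge\frac12\log\frac32$. The instance thus satisfies the hypothesis of Corollary 1(3) with a constant $\gamma$.

**Part 2.** Put $e=\lceil k/t\rceil$, so that $t(e-1)\le k-1$. Consider a simulated run in which each query $Q$ of round $r$ is answered from $P_Q^a$, with $a=\min\{a(Q),r(e-1)\}$. Call the query *lucky* if $a(Q)>r(e-1)$.

By (6), the real and simulated runs can be coupled so that they differ with probability at most $1/100$ plus the probability of a lucky query in the simulated run.

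Before round $r$, the simulated run depends on $J$ only through its first $(r-1)(e-1)$ entries. A lucky query must contain the next $e$ entries. Given the past, these are drawn uniformly without replacement from at least $p-k$ features. Each query is therefore lucky with probability at most $(q/(p-k))^e$.

The simulated output depends on $J$ only through $j_1,\dots,j_{k-1}$. It is a $k$-set containing $j_k$ with probability at most $k/(p-k)\le1/9$. Hence
$$\frac23\le\frac1{100}+n\Big(\frac q{p-k}\Big)^e+\frac19,$$
which gives the claim.

**Part 1.** Answer every simulated query from $P_Q^0$, so that the simulated run is independent of $J$. Because $P_Q^1=P_Q^0$, the same coupling works if we call a query lucky when it contains both $j_1$ and $j_2$. The last inequality then holds with $e=2$, for any number of rounds.

**Part 3.** Consider the schedule of subspaces that the procedure follows while it has declared nothing. This schedule is independent of $J$. With probability at least $1-n(q/p)^k$, none of its subspaces contains all of $J$.

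Compare Example 1 with the distribution in which $Y$ is replaced by an independent $\mathcal N(0,2)$ variable. On a subspace that does not contain all of $J$, both distributions are within $1/(100n)$ of $P_Q^{a(Q)}$, by (6). The probabilities of making a first declaration under the two distributions thus differ by at most $1/50+n(q/p)^k$. Under the second distribution this probability is at most $\alpha$.

**Dependence on $\varepsilon$.** We use a hidden-pair argument, as in [19]. Let $P_0=\mathcal N(0,I)$. Let $P_{ij}$ differ from it only by a correlation $r=3\varepsilon$ between $X_i$ and $X_j$. The variance of $X_i+X_j$ is $2$ under $P_0$ and $2(1+3\varepsilon)$ under $P_{ij}$. Since $1+\varepsilon<(1-\varepsilon)(1+3\varepsilon)$, the $\varepsilon$-estimates distinguish the two. By Pinsker's inequality, the Kullback–Leibler divergence between the two transcripts is at least $2/9$.

A query contributes at most $r^2/(1-r^2)\le10\varepsilon^2$ to this divergence if it contains both $i$ and $j$, and nothing otherwise. Under $P_0$, some pair is contained in at most $n(q/p)^2$ queries on average. For that pair, the chain rule gives $2/9\le10\varepsilon^2n(q/p)^2$. $\square$

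## G Proof of Corollary 1

For $|B|\le k$, let $V(B)$ be the minimum of $\Sigma((1,-w))$ over $w$ supported on $B$. Define $\hat V(B)$ in the same way from the estimate of a $k$-set containing $B$. Then $\hat V(B)/V(B)\in[1-\varepsilon,1+\varepsilon]$. Minimizing the estimated error over all $k$-sets and all $w$ proves part 1.

For a Gaussian, $V(B)=\operatorname{Var}(Y\mid X_B)$. Put $H(B)=\frac12\log V(B)$ and $\hat H(B)=\frac12\log\hat V(B)$. Then $|\hat H-H|\le\varepsilon$, and
$$I(Y;X_j\mid X_B)=H(B)-H(B\cup\{j\}).$$
This gives the estimates in part 2. To obtain the required set, keep the features whose largest estimate exceeds $\gamma/2$.

For part 3, let $M$ be the Markov boundary. If $B\supseteq M$, then $H(B)=H(M)$. If $B$ omits some $j\in M$, then $V(B)\ge\operatorname{Var}(Y\mid X_{-j})$, so $H(B)\ge H(M)+\gamma$. The $k$-sets whose $\hat H$ is within $\gamma/2$ of the minimum are therefore exactly those containing $M$. Since $k<p$, their intersection is $M$. $\square$

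## H Proof of Theorem 4

Here $C_\ell$ and $c_\ell$ denote positive constants that depend only on $\ell$.

**Whitening.** Put $K=(k+1)^\ell$ and $\varepsilon_1=c_\ell\varepsilon/K$. Run Algorithm 1 with accuracy $\varepsilon_1$ and failure probability $\delta/2$, taking the constant $1$ as $Z_0$. Assumption (1) holds with $L=3$.

For each $B$, choose a $\hat\Sigma_B$-orthonormal basis $f^1,\dots,f^k$ of the vectors in $E_B$ whose coordinate $0$ vanishes. Put $G_a=f^a\cdot Z$. The covariance of the Gaussian vector $G$ is within $2\varepsilon_1$ of the identity in operator norm. By Proposition 1, the decomposition of $f^a$ in the pool that accepted $B$ satisfies $\sum_i\Sigma(f^a_i)\le10$.

**Moments.** For each of the $O(\Lambda)$ pools, make new queries. Each consists of $\ell$ independent groups of $s'=\lfloor q/(\ell k)\rfloor$ pool sets. These give readings $R^{(1)},\dots,R^{(\ell)}$ as in (2), which are independent given $(X,Y)$. For $j\le\ell$, the variable
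$$Y\prod_{b=1}^jR^{(b)}(f^{a_b})$$
therefore has mean $\mathbb E[YG_{a_1}\cdots G_{a_j}]$.

Every affine function $z$ of a Gaussian vector satisfies $\|z^2\|_{L^{2\ell}}\le C_\ell\,\mathbb Ez^2$. By (3) and Hölder's inequality, the second moment of the above variable is at most
$$\|Y^2\|_{L^2}\prod_{b=1}^j\Big\|G_{a_b}^2+\frac m{s'}\sum_i(f_i^{a_b}\cdot Z)^2\Big\|_{L^{2\ell}}\le C_\ell\Big(\frac{pk}q\Big)^{\ell}.$$
There are at most $Kp^k$ such moments. By (F1), $C_\ell(pk/q)^\ell\Lambda/\varepsilon_1^2$ queries per pool estimate all of them within $\varepsilon_1$, with probability at least $1-\delta/2$. Adding the cost of whitening gives the stated number of queries.

**Regression.** Fix $B$. Let $\psi(G)$ be the vector of normalized multivariate Hermite polynomials of degree at most $\ell$. It has at most $K$ entries, and they span the polynomials of degree at most $\ell$ in $X_B$. Put $b=\mathbb E[Y\psi(G)]$ and $\Gamma=\mathbb E[\psi(G)\psi(G)^\top]$.

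Each entry of $\psi$ combines at most $C_\ell$ monomials, with coefficients at most $C_\ell$ in absolute value. The estimated moments therefore give an estimate $\hat b$ of $b$. Each entry of $\Gamma$ is a polynomial in at most $C_\ell$ covariances of $G$, with degree and coefficients bounded in terms of $\ell$. Moreover $\Gamma=I$ when the covariance is the identity. Hence
$$|\hat b-b|\le\theta,\qquad\|\Gamma-I\|_{\mathrm{op}}\le\theta,\qquad\text{where }\theta=C_\ell K\varepsilon_1\le\tfrac12 .$$

Also $b^\top\Gamma^{-1}b\le\mathbb EY^2\le1$, so $|b|^2\le3/2$. The best error on $B$ and the error of the predictor $\hat b\cdot\psi(G)$ are, respectively,
$$\mathbb EY^2-b^\top\Gamma^{-1}b\qquad\text{and}\qquad\mathbb EY^2-2\,\hat b\cdot b+\hat b^\top\Gamma\hat b .$$
Both are within $O(\theta)$ of $\mathbb EY^2-|\hat b|^2$. Return the predictor of the set $B$ with the largest $|\hat b|$. Its excess error is $O(\theta)$, which is at most $\varepsilon$ when $c_\ell$ is small enough.

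**Lower bound.** For $\ell=1$, use Example 1 with output $Y/2$, whose fourth moment is $3/4$. By (6), a predictor that omits a feature of $J$ has excess error at least $1/8$. Theorem 3(1) then applies.

For $\ell\ge2$, take independent standard Gaussian features and $Y=\prod_{a=1}^\ell\operatorname{sign}(X_{j_a})$, with distinct uniformly random indices. A multiple of $\prod_aX_{j_a}$ has error $1-(2/\pi)^\ell$. A predictor that omits one of these features has error at least $1$.

Unless a query contains all $\ell$ features, its output is a uniform sign independent of the features it reveals. Simulate all queries in this way, as in Appendix F. The simulated run is independent of the indices, so the success probability is at most $n(q/p)^\ell+k/p$. This must be at least $2/3$, which gives $n\ge\frac12(p/q)^\ell$. $\square$
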